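\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite,enumitem,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{exmp}{Example}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\AC}{\mathrm{AC}^0}

\begin{document}
\title{Asymptotically Good Binary Codes Decoded with a Single Layer of Majority Gates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reed--Muller codes can be decoded by one round of simultaneous majority votes, but they are not asymptotically good. The standard decoders for good codes take a number of rounds that grows with the block length. We show that one round suffices for good codes if the outcomes of the votes may be combined by XOR gates. At every rate in $(0,1)$, and for infinitely many lengths, there exist binary codes with a polynomial-size decoder consisting of a layer of XOR gates, a single layer of majority gates, and a second layer of XOR gates. They correct any fraction of worst-case errors below half the Zyablov bound. Codes of the same kind approach the capacity of the binary symmetric channel with exponentially small error probability. These codes are nonlinear, because they store the carries of their parity checks. For linear codes we obtain the same performance with two majority layers, and we correct $n/\log^6 n$ errors at rate $1-o(1)$ with one. We also prove that majority gates can be avoided altogether at constant depth: there are linear codes that reach the same radius, or approach capacity, with decoders in $\AC[\oplus]$. All constructions use random choices, and the polynomials bounding the circuit sizes have large degree.
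\end{abstract}

\section{Introduction}
Majority-logic decoding (MLD)~\cite{reed,massey} computes parities of the received word and then takes votes among them. Its delay is set by the number of rounds of voting, and much work has gone into lowering that number. Reed's algorithm uses $r+1$ rounds for the Reed--Muller code $\mathrm{RM}(r,m)$. Chen~\cite{chen} brought this down to two for $r\le m/2$. Ly and Soljanin~\cite{LS} recently gave a one-round decoder for all $r$ and $m$. It uses overlapping recovery sets and corrects $d_{\min}/4$ errors.

A Reed--Muller code of constant rate and length $N$ has distance $N^{1/2+o(1)}$. It is therefore natural to ask whether one round of voting is compatible with constant rate and a linear number of errors. Without a size bound it is: Rudolph and Robbins~\cite{RR} realized every decoding function of a binary linear code as a weighted majority of parity checks, in general exponentially many. At polynomial size and constant rate, the locally correctable codes of~\cite{KMRS} give one-round decoders for $N/\exp(O(\sqrt{\log N\log\log N}))$ errors. A linear number of errors is corrected by low-density parity-check and expander codes, using $O(\log N)$ rounds~\cite{ZP,SS}.

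Work on the circuit depth of decoding shows a similar picture. Good codes have very shallow \emph{encoders}~\cite{GHKPV,Li}. Constant-depth local decoders are known at vanishing rate~\cite{GGHKR}, and good codes were recently list decoded in logarithmic depth~\cite{DHIP}. In the other direction, no code can be decoded from a constant noise rate in constant depth using XOR gates and gates of bounded fan-in~\cite{BBCN}.

We keep the requirement of~\cite{LS} that all votes are taken at the same time, and we allow a fixed linear map to be applied to their outcomes. An individual gate then need not estimate a symbol. This is a real relaxation of classical one-step MLD: in the classical form, a good linear code with polynomially many votes would be locally decodable with $O(\log N)$ queries (Proposition~\ref{prop:classical}).

\paragraph*{\textbf{Our contributions}}
The following results hold for infinitely many lengths, with circuits of polynomial size. They are existence results.
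\begin{itemize}
\item \textbf{One majority layer.} There are nonlinear binary codes of any rate, decoded with one majority layer from any fraction of errors below half the Zyablov bound. There are also such codes approaching the capacity of the binary symmetric channel (Theorem~\ref{thm:main}). Their encoders use one majority layer as well.
\item \textbf{Linear codes.} Two majority layers give the same performance for linear codes. One layer corrects $n/\log^6n$ errors at length $n$ and rate $1-o(1)$ (Theorem~\ref{thm:linear}).
\item \textbf{No majority gates.} The same radius, and capacity, are reached by linear codes with constant-depth decoders made of AND, OR, NOT and XOR gates (Theorem~\ref{thm:ac0}).
\end{itemize}
Table~\ref{tab} compares these results with earlier ones.

The main new tool is Theorem~\ref{thm:algebraic}. It turns rough counts of violated checks into an error-locator polynomial without comparing any count with a threshold. The comparison is done by an identity in characteristic two, and this saves a round. The counts come from checks on nested intervals, an idea we take from the relaxed locally correctable codes of Kumar and Mon~\cite{KM} and Cohen and Yankovitz~\cite{CY}. Storing carries lets us evaluate these checks on a noisy word without first decoding it.

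Section~\ref{sec:def} fixes the model, and Section~\ref{sec:prelim} collects preliminaries. Section~\ref{sec:recovery} constructs recovery equations that depend on the received word. Section~\ref{sec:one} builds the one-layer decoders, Section~\ref{sec:ac0} builds the decoders without majority gates, and Section~\ref{sec:concl} concludes.

\begin{table*}[t]
\caption{Parallel decoders for binary codes of length $N$}\label{tab}
\centering
\begin{tabular}{llll}
Method & Codes & Errors corrected & Decoder\\ \hline
Reed~\cite{reed} & $\mathrm{RM}(r,m)$ & below $d_{\min}/2$ & $r+1$ majority layers\\
Ly and Soljanin~\cite{LS} & $\mathrm{RM}(r,m)$ & $d_{\min}/4$ & one classical step\\
Rudolph and Robbins~\cite{RR} & all linear codes & below $d_{\min}/2$ & one step, exponential size in general\\
Sipser and Spielman~\cite{SS} & linear, constant rate & $\Omega(N)$ & $O(\log N)$ rounds\\ \hline
Theorem~\ref{thm:linear}(a) & linear, rate $1-o(1)$ & $N/\log^6N$ & one majority layer, polynomial size\\
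Theorem~\ref{thm:linear}(b) & linear, any rate & below half the Zyablov bound & two majority layers, polynomial size\\
Theorem~\ref{thm:main} & nonlinear, any rate & below half the Zyablov bound & one majority layer, polynomial size\\
Theorem~\ref{thm:ac0} & linear, any rate & below half the Zyablov bound & $\AC[\oplus]$
\end{tabular}
\end{table*}

\section{Basic Definitions and Notations}\label{sec:def}
Logarithms are to base two, $[n]=\{1,\dots,n\}$, and $\wt$ is Hamming weight. The binary entropy function is $H_2$. The Zyablov bound is
\[
\delta_Z(R)=\max_{R\le r\le1}(1-R/r)\,H_2^{-1}(1-r).
\]
We consider codes of length $N$ and rate at least $R$ in two settings, with $R,\rho,p$ fixed.
\begin{itemize}
\item[(A)] Here $0<R<1$ and $0<\rho<\delta_Z(R)/2$. The decoder must return the message from every pattern of at most $\rho N$ errors.
\item[(B)] Here $0<p<1/2$ and $0<R<1-H_2(p)$. On the binary symmetric channel with crossover probability $p$, the decoder must return each message with probability $1-2^{-\Omega(N)}$.
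\end{itemize}

\begin{definition}
A \emph{one-layer circuit} applies an affine map over $\F_2$, then one layer of majority gates, then another affine map over $\F_2$. A majority gate outputs $1$ when more than half of its inputs are $1$, and inputs may be repeated. The size is the number of wires. A \emph{two-layer circuit} is a composition of two one-layer circuits.
\end{definition}

The majority layer cannot be removed, since an affine decoder that corrects every single error is constant. The class $\AC$ consists of circuits of constant depth and polynomial size with NOT gates and unbounded fan-in AND and OR gates. The class $\AC[\oplus]$ also allows unbounded fan-in XOR gates.

Put $\chi_a(y)=(-1)^{a\cdot y}$. The \emph{spectral norm} of a real function $f=\sum_a\hat f(a)\chi_a$ on $\F_2^N$ is $\|f\|=\sum_a|\hat f(a)|$. It is subadditive and submultiplicative. The indicator of a subcube has norm one, so an average of Boolean decision trees of depth $q$ has norm at most $2^q$. A \emph{counter} is a function $F=\sum_aw_a\chi_a$ with all $w_a\in\mathbb Z$.

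A \emph{recovery set} for a message bit of a linear code is a set of coordinates whose sum equals that bit on every codeword. We do not require it to be minimal.

\section{Majority-Logic Preliminaries}\label{sec:prelim}
\subsection{What One Layer Computes}
\begin{lemma}\label{lem:counter}
Let $F,G$ be counters of polynomial norm.
\begin{enumerate}[label=(\alph*)]
\item For an integer $v$ of polynomial magnitude, the indicator of $F\ge v$ is one majority gate applied to polynomially many affine functions.
\item For every $g:\mathbb Z^2\to\F_2$, the function $g(F,G)$ has a one-layer circuit of polynomial size.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $F-v+1$ as a sum of terms $\pm\chi_a$, using $a=0$ for the constants. Each term is $+1$ exactly when a certain affine function is $1$. This proves (a).

For (b), the counter $F'=F+(2\|F\|+1)G$ determines $F$ and $G$, and it takes polynomially many values. Any Boolean function of $F'$ is an affine combination over $\F_2$ of the indicators of $F'\ge v$.
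\end{proof}

The next lemma is the sampling argument of Bruck and Smolensky~\cite{BS}.

\begin{lemma}\label{lem:sample}
Let $f:\F_2^N\to\mathbb R$ and $\xi>0$. Let $S\ge\|f\|$ and $\theta\ge4SN/\xi^2$ be positive integers. There is a counter $F$ with $\|F\|\le\theta S$ and $|F-\theta f|\le\xi\theta$ everywhere.
\end{lemma}
\begin{proof}
Add $\theta S$ independent terms. Each equals $\mathrm{sign}(\hat f(a))\chi_a$ with probability $|\hat f(a)|/S$, and is zero with the remaining probability. At a fixed $y$ the mean of the sum is $\theta f(y)$. By Hoeffding's inequality, the bound fails at $y$ with probability at most $2e^{-\xi^2\theta/(2S)}<2^{-N}$.
\end{proof}

\subsection{The Classical One-Step Form}
The following observation is in the spirit of Katz and Trevisan~\cite{KT}. It explains why we allow the final affine map, and it is not used later.

\begin{proposition}\label{prop:classical}
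Suppose a message bit of a linear code of length $N$ is recovered from every pattern of at most $t\le N$ errors by the majority of $J\le e^{t/6}/6$ affine functions. Put $q=\lceil(2N/t)\ln(5J)\rceil$. Then this bit has more than $t/(4q)$ pairwise disjoint recovery sets of size at most $q$.
\end{proposition}
\begin{proof}
Double each vote and add a constant vote $0$, so that there are no ties. For a fixed error $e$, average the number of right votes minus the number of wrong votes over all codewords. Votes not based on a recovery set average to zero. Hence there is a signed sum $s(e)=\sum_h\pm\chi_h(e)$ over at most $2J$ recovery sets with $s(e)\ge1$ whenever $\wt(e)\le t$.

Let $U$ be the union of a maximal disjoint family of recovery sets of size at most $q$, and suppose $|U|\le t/4$. Choose the bits of $e$ independently, equal to $1$ with probability $1/2$ on $U$ and $t/(4N)$ elsewhere. Then $\wt(e)>t$ has probability at most $e^{-t/6}$, so $\mathbb E s\ge1-(2J+1)e^{-t/6}\ge1/2$.

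A recovery set that meets $U$ contributes zero to $\mathbb Es$, and every other one has size greater than $q$. Thus $\mathbb Es\le2Je^{-tq/(2N)}\le2/5$, a contradiction.
\end{proof}

For polynomial $J$ and $t=N/\mathrm{polylog}\,N$, this gives $N/\mathrm{polylog}\,N$ disjoint recovery sets of polylogarithmic size. We know of no binary codes of constant rate that have such sets for all message bits.

\subsection{Samplers and Local Correction}
\begin{lemma}\label{lem:sampler}
For all positive integers $\Delta,V$ and all $\xi>0$, there is a $\Delta$-regular bipartite multigraph with $V$ vertices on each side and the following property. For every $[0,1]$-valued function $f$ on the left side, at most $V/(\Delta\xi^2)$ right vertices have a neighborhood average exceeding the mean of $f$ by more than $\xi$.
\end{lemma}
\begin{proof}
Take $\Delta$ independent random perfect matchings. Fix a $\{0,1\}$-valued $f$ and a right set $T$ with $|T|>V/(\Delta\xi^2)$. Hoeffding's inequality also holds for sampling without replacement. So the average of $f$ over the edges at $T$ exceeds its mean by more than $\xi$ with probability at most $e^{-2\xi^2\Delta|T|}<4^{-V}$. A union bound handles all such pairs $(f,T)$, and linearity extends the conclusion to $[0,1]$-valued $f$.
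\end{proof}

\begin{lemma}[{\cite[Thm.~5 and Sec.~3]{HOW}}]\label{lem:lcc}
For all $\varepsilon,\gamma>0$ there are $\delta_0>0$ and binary linear codes of infinitely many lengths $B$ and rate at least $1-\varepsilon$ with the following property. Given a word within distance $\delta_0B$ of a codeword, a randomized algorithm returns any requested bit of that codeword with probability at least $2/3$, reading $O(B^\gamma)$ bits.
\end{lemma}

\section{Recovery Equations That Depend on the Received Word}\label{sec:recovery}
From now on $\ell$ is a sufficiently large integer. We set
\[
n=2^\ell,\qquad D=\lfloor n/\ell^2\rfloor,
\]
and let $d$ be the power of two with $\ell^2\le d<2\ell^2$. List the field $\F_n$ as $\alpha_1,\dots,\alpha_n$. Let $\mathcal B$ be the extended BCH code consisting of all $c\in\F_2^n$ such that
\begin{equation}\label{eq:bch}
\sum_jc_jP(\alpha_j)=0\quad\text{whenever }P\in\F_n[X],\ \deg P\le D.
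\end{equation}
Its redundancy is at most $(D+1)\ell=O(n/\ell)$.

A polynomial $P$ with $P(\alpha_i)=1$ that vanishes at all other error positions gives an error-free equation for $c_i$. We will find such a polynomial from scores that are large on the errors and small on average.

\begin{exmp}
In characteristic two,
\begin{multline*}
(1+aX)^2(1+bX)(1+cX)\\=(1+a^2X^2)\bigl(1+(b+c)X+bcX^2\bigr).
\end{multline*}
Keep the even powers of $X$ and write $Y=X^2$. The result is $(1+a^2Y)(1+bcY)$. The repeated factor has survived, the constant term is still one, and the degree has been halved. The operation is linear in the coefficients.
\end{exmp}

This operation is the classical section, or Cartier, operator. We combine it with the familiar computation of long products by discrete logarithms~\cite{BCH}.

\begin{theorem}[From scores to one layer]\label{thm:algebraic}
Let $N\le n^{O(1)}$. For $j\in[n]$, let $z_j:\F_2^N\to\F_2$ be a function of one counter of polynomial norm, and let $\varphi_j:\F_2^N\to[0,\infty)$ have polynomial norm. There is a one-layer circuit of polynomial size that outputs $c$ on input $y$ whenever $c\in\mathcal B$ and
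\begin{enumerate}[label=(\roman*)]
\item $\varphi_j(y)\ge1$ for every $j$ with $z_j(y)\ne c_j$;
\item $\sum_j\varphi_j(y)\le D$.
\end{enumerate}
\end{theorem}
\begin{proof}
We make the scores integral, use them as multiplicities, and then evaluate the resulting equation in one layer.

\paragraph*{\textbf{Step 1 (Integer scores)}}
Apply Lemma~\ref{lem:sample} to $\varphi_j+\xi$, with $\xi=1/(4n)$ and a common power of two $\theta\le n^{O(1)}$. This gives counters $F_j$ of polynomial norm with
\[
\theta\varphi_j\le F_j\le\theta\varphi_j+\theta/(2n).
\]
Fix $y$ and $c$ satisfying (i) and (ii). Then every $F_j\ge0$, we have $F_j\ge\theta$ when $z_j\ne c_j$, and $\sum_jF_j<\theta(D+1)$.

\paragraph*{\textbf{Step 2 (The locator)}}
Fix $i\in[n]$. Squaring permutes $\F_n$, so for $j\ne i$ there is $\beta_j\in\F_n$ with $\beta_j^\theta=(\alpha_i+\alpha_j)^{-1}$. Define
\[
Q(X)=\prod_{j\ne i}(1+\beta_jX)^{F_j}=\sum_kq_kX^k
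\]
and $P(Y)=\sum_kq_{\theta k}Y^k$. Then $P(0)=1$ and $\deg P\le D$.

Suppose $j\ne i$ and $F_j\ge\theta$. Then $Q$ is divisible by $(1+\beta_jX)^\theta=1+\beta_j^\theta X^\theta$. Multiplication by this factor preserves exponents modulo $\theta$. Hence $1+\beta_j^\theta Y$ divides $P$, and $P(\alpha_i+\alpha_j)=0$.

\paragraph*{\textbf{Step 3 (The recovery equation)}}
Apply~\eqref{eq:bch} to the polynomial $P(\alpha_i+X)$. For each $j\ne i$, either $z_j=c_j$ or $P(\alpha_i+\alpha_j)=0$. Therefore
\begin{equation}\label{eq:recover}
c_i=\sum_{j\ne i}z_j\,P(\alpha_i+\alpha_j).
\end{equation}

\paragraph*{\textbf{Step 4 (Evaluation)}}
Take an extension $\mathbb L$ of $\F_n$ of polynomial size and a set $\Gamma\subseteq\mathbb L\setminus\F_n$ of size $\theta(D+1)$. Since $\deg Q<|\Gamma|$, interpolation expresses each $q_k$ as a fixed $\mathbb L$-linear combination of the values $Q(\gamma)$, $\gamma\in\Gamma$.

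Let $g$ generate $\mathbb L^\times$. No $1+\beta_j\gamma$ is zero, so we can write it as $g^{\lambda_{j\gamma}}$ with $0\le\lambda_{j\gamma}<|\mathbb L|$. Then
\[
Q(\gamma)=g^{G_\gamma},\qquad G_\gamma=\sum_{j\ne i}\lambda_{j\gamma}F_j,
\]
and $G_\gamma$ is a counter of polynomial norm. Equation~\eqref{eq:recover} becomes
\[
c_i=\sum_{j\ne i}\sum_{\gamma\in\Gamma}\kappa_{j\gamma}\,z_j\,g^{G_\gamma},
\]
where the $\kappa_{j\gamma}\in\mathbb L$ do not depend on $y$ or $c$. Apply an $\F_2$-linear map $\mathbb L\to\F_2$ that sends $1$ to $1$. Each summand becomes a Boolean function of two counters. Lemma~\ref{lem:counter} computes all of them in one layer, and their sum is absorbed into the final affine map.
\end{proof}

We next construct the scores, using the nesting idea of~\cite{KM,CY}. A \emph{check} $h$ is a list of $d$ coordinates, with repetitions allowed. Write $\sigma_h(e)\in\{0,1\}$ for the parity of $e$ on this list. An \emph{interval} is a dyadic interval of $[n]$ of length at least $d$.

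\begin{lemma}\label{lem:nested}
Each interval $I$ can be given a list $\mathcal H_I$ of $40(|I|/d)\log d$ checks inside $I$ so that:
\begin{enumerate}[label=(\alph*)]
\item if $\wt(e)\le n/d$ and $e_j=1$, then for some interval $I\ni j$ at least $1/8$ of the checks in $\mathcal H_I$ have $\sigma_h(e)=1$;
\item each coordinate occurs at most $80\ell\log d$ times in all the checks together.
\end{enumerate}
\end{lemma}
\begin{proof}
For each length $b\ge d$, choose all entries of the checks of one interval independently and uniformly. Translate these checks to the other intervals of that length.

Consider a pattern on this interval with density in $(1/(2d),1/d]$. It violates each check with probability at least $(1-(1-1/d)^d)/2>0.316$. By Hoeffding's inequality, it violates fewer than $1/8$ of them with probability at most $\exp(-2.9(b/d)\log d)$. There are at most $(ed)^{b/d}$ such patterns. So the probability of a failure at length $b$ is at most $d^{-2b/d}$, and these probabilities sum to at most $2/d^2$.

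The number of occurrences of a fixed coordinate is a sum of independent indicators with mean at most $40\ell\log d$. By the Chernoff bound, (b) fails with probability at most $1/n$. Fix a choice with no failure of either kind.

For (a), take the largest dyadic interval containing $j$, now of any length, on which $e$ has density above $1/d$. The singleton $\{j\}$ qualifies and $[n]$ does not. Its parent has density in $(1/(2d),1/d]$. The parent contains an error, so its length is at least $d$.
\end{proof}

Let $\mathcal H$ be the list of all these checks and $\mathcal N$ the linear code they define. Note that $|\mathcal H|=O(n\log\ell/\ell)$. Given nonnegative numbers $\psi_h$, define the \emph{scores}
\begin{equation}\label{eq:scores}
\varphi_j=\sum_{I\ni j}\frac8{|\mathcal H_I|}\sum_{h\in\mathcal H_I}\psi_h.
\end{equation}
If $\wt(e)\le n/d$ and $\psi_h\ge\sigma_h(e)$ for all $h$, then $\varphi_j\ge1$ whenever $e_j=1$. Also,
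\begin{equation}\label{eq:total}
\sum_j\varphi_j=\frac d{5\log d}\sum_{h\in\mathcal H}\psi_h.
\end{equation}
For $\psi_h=\sigma_h(e)$, Lemma~\ref{lem:nested}(b) then gives
\begin{equation}\label{eq:lineartotal}
\sum_j\varphi_j\le16\ell d\,\wt(e)\le32\ell^3\,\wt(e).
\end{equation}

\section{One-Layer Decoding of Good Codes}\label{sec:one}
\subsection{Soft Estimates}
The scores are useful only at a noise rate of $1/\mathrm{polylog}\,n$. We reach this rate with real-valued estimates of small spectral norm. The ingredients are standard: Tanner codes~\cite{tanner,zemor}, concatenation and generalized minimum distance decoding~\cite{forney}, and expander-based distance amplification~\cite{AEL,GI}.

\begin{proposition}\label{prop:soft}
In either setting there are $R'>R$ and infinitely many $\ell$ with the following property. For $n\le K\le2n$ there are an injective linear map $E:\F_2^K\to\F_2^N$ with $N\le K/R'$, and functions $u_1,\dots,u_K:\F_2^N\to[0,1]$, each an average of Boolean decision trees of depth at most $\ell$. If $E(x)$ is sent and $y$ is received, then
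\begin{equation}\label{eq:soft}
\sum_i|u_i(y)-x_i|\le n/\ell^9.
\end{equation}
This holds for every pattern of at most $\rho N$ errors in (A), and with probability $1-2^{-\Omega(N)}$ in (B).
\end{proposition}
\begin{proof}
Choose $R_1>R$ for which the strict inequalities of the setting still hold. Choose $\varepsilon>0$ and $R'$ with $R<R'<(1-2\varepsilon)R_1$.

\paragraph*{\textbf{Step 1 (From small constant noise)}}
Take a code of large length $B$ from Lemma~\ref{lem:lcc}, with $\gamma=1/25$, and put $\ell=\lfloor B^{1/10}\rfloor$. Repeating its decoder $O(\log B)$ times lowers the error probability to $B^{-2}$. Take the graph of Lemma~\ref{lem:sampler} with
\[
\Delta=B,\qquad \xi=\delta_0/2,\qquad V=\lceil K/((1-2\varepsilon)B)\rceil.
\]
Place bits on its $N_1=BV$ edges and impose the length-$B$ code at every vertex. The resulting code has dimension at least $K$. Encode $x$ in it linearly and systematically.

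To estimate an edge, run the local decoder at its right endpoint. Answer each query by running the local decoder at the left endpoint of the queried edge. This reads $O(B^{2/25}\log^2B)=o(\ell)$ bits.

Suppose at most $\delta N_1$ edges are wrong, where $\delta=\delta_0^2/2$. Call a left vertex bad if more than $\delta_0B$ of its edges are wrong. At most $\delta_0V/2$ left vertices are bad. So all but $4V/(\delta_0^2B)$ right vertices have at most $\delta_0B$ edges to bad vertices. At such a right vertex, the answers on all its other edges are correct with probability at least $1-1/B$. The estimate is then wrong with probability at most $2/B$ in total. Summed over all edges, the error probabilities are $O(N_1/B)=O(n/\ell^{10})$.

\paragraph*{\textbf{Step 2 (From channel noise)}}
We encode these $N_1$ bits again, linearly and at rate at least $R_1-o(1)$. The decoder will read $O(1)$ received bits per output bit and leave at most $\delta N_1$ errors. We pad with $O(1)$ zeros where divisibility is needed.

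In (B), encode consecutive groups of bits with a fixed linear code of rate at least $R_1$ and block error probability at most $\delta/4$. Decode each block separately and apply the Chernoff bound.

In (A), choose $r$ and $R_0=R_1/r<1$ with
\[
2\rho<(1-R_0)H_2^{-1}(1-r).
\]
Let $\Delta$ be a large constant and $b=\lceil\log\Delta\rceil$. Take a Reed--Solomon code over $\F_{2^b}$ of length $\Delta$ and dimension $\lceil R_0\Delta\rceil$. Its distance is at least $(1-R_0)\Delta$. Take also a binary linear code of dimension $b\Delta$, rate at least $r$, length $L$ and distance $d_1\ge(H_2^{-1}(1-r)-o(1))L$. For some $\xi>0$ and all large $\Delta$,
\[
\rho L/d_1\le(1-R_0)/2-2\xi.
\]
Use a graph from Lemma~\ref{lem:sampler} with these $\Delta$ and $\xi$. Each right vertex encodes one group of input bits as a Reed--Solomon word on its edges. Each left vertex transmits the binary encoding of its $\Delta$ edge symbols.

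A left vertex decodes its block to a nearest codeword, at distance $s$, and sets $\omega=\min(1,2s/d_1)$. On each of its edges, the decoded symbol is given cost $\omega$ and every other symbol cost $2-\omega$. A right vertex selects a Reed--Solomon word of least total cost.

If the block of a left vertex has $t$ errors, put $f=\min(1,t/d_1)$. The true symbols on its edges cost at most $2f$. This is clear if the block is decoded correctly. Otherwise $t\ge d_1/2$ and $s\ge d_1-t$, so $\omega\le2-\omega\le2f$.

Two different symbols on one edge have total cost at least $2$. A right vertex is therefore correct if the average of $f$ over its neighborhood is below $(1-R_0)/2$. The mean of $f$ is at most $\rho L/d_1$. So at most a fraction $1/(\Delta\xi^2)$ of the right vertices fail, and this is at most $\delta/2$ for large $\Delta$.

\paragraph*{\textbf{Step 3 (Composition)}}
Run the estimator of Step 1 on the output of Step 2. It still reads $o(\ell)$ received bits. Let $u_i(y)$ be the probability that its estimate of $x_i$ is $1$. Then $|u_i(y)-x_i|$ is its error probability, and~\eqref{eq:soft} follows for large $\ell$.
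\end{proof}

Each $u_i$ has norm at most $n$. By Lemmas~\ref{lem:counter}(a) and~\ref{lem:sample}, there is a \emph{hard decision} $z_i$, obtained by thresholding one counter of polynomial norm, such that
\begin{equation}\label{eq:hard}
z_i=0\ \text{ if }u_i\le\tfrac13,\qquad z_i=1\ \text{ if }u_i\ge\tfrac23.
\end{equation}
When~\eqref{eq:soft} holds, $z$ differs from $x$ in at most $3n/\ell^9$ positions.

\subsection{Linear Codes}
Let $\mathcal C=\mathcal B\cap\mathcal N$, with a systematic encoder. Its redundancy is $O(n\log\ell/\ell)$.

\begin{theorem}[Linear codes]\label{thm:linear}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item For every large power of two $n$, there is a binary linear code of length $n$ and redundancy $O(n\log\log n/\log n)$ with a one-layer decoder of polynomial size that corrects $n/\log^6n$ errors.
\item In each of the settings (A) and (B), there are binary linear codes of infinitely many lengths and rate at least $R$ with two-layer decoders of polynomial size.
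\end{enumerate}
\end{theorem}
\begin{proof}
For (a), let $y=c+e$ with $c\in\mathcal C$ and $\wt(e)\le n/\ell^6$. Put $z=y$ and $\psi_h=\sigma_h(y)=\sigma_h(e)$. The scores~\eqref{eq:scores} have norm at most $8\ell$. They are at least one on the errors, and by~\eqref{eq:lineartotal} their sum is at most $32n/\ell^3\le D$. Apply Theorem~\ref{thm:algebraic}.

For (b), send $E(c)$, using Proposition~\ref{prop:soft} with $K=n$. The first layer computes the hard decisions. The second layer is the decoder from (a).
\end{proof}

\subsection{Merging the Two Layers}
The second layer is needed above because $\sigma_h(z)$ is a parity of $d$ decoded bits. Its multilinear expression has degree up to $d$, so substituting the $u_i$ need not give polynomial norm. A stored carry replaces it by an expression of degree two.

\begin{exmp}
Suppose a check involves eight bits of a codeword, six of which are $1$. Store the carry $6/2=3$. For estimates $z_1,\dots,z_8$ and \emph{any} integer estimate $k$ of the carry, a violated check gives $(z_1+\dots+z_8-2k)^2\ge1$. If all estimates are right, the square is zero. So a wrong carry can raise a false alarm, but it cannot hide a violation.
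\end{exmp}

\begin{center}
\fbox{\begin{minipage}{0.93\columnwidth}
\textbf{Box 1: The encoder.}
\begin{enumerate}[leftmargin=*]
\item Encode the message as $c\in\mathcal C$.
\item For each $h\in\mathcal H$, the integer sum of $c$ along $h$ is even and at most $d$. Append half of this sum, written with $\log d$ bits. Call the resulting word $x\in\F_2^K$.
\item Send $E(x)$, with $E$ from Proposition~\ref{prop:soft}.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{theorem}[Good codes with one majority layer]\label{thm:main}
In each of the settings (A) and (B), there are binary codes, not necessarily linear, of infinitely many lengths $N$ and rate at least $R$ whose encoders and decoders are one-layer circuits of size $N^{O(1)}$.
\end{theorem}
\begin{proof}
Use Box 1. We have $K=n+O(n\log^2\ell/\ell)$, so the rate is at least $(1-o(1))R'\ge R$. Each carry bit is a function of a counter in the message bits, and $E$ is linear. By Lemma~\ref{lem:counter}, the encoder is a one-layer circuit of polynomial size.

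For the decoder, we define scores directly from the soft estimates and verify the hypotheses of Theorem~\ref{thm:algebraic}.

\paragraph*{\textbf{Step 1 (Quadratic scores)}}
Let the check $h$ have entries $j_1,\dots,j_d$, and let its carry bit of weight $2^b$ be at position $k_b$. For $v\in\mathbb R^K$ put
\[
\Lambda_h(v)=\sum_{r=1}^dv_{j_r}-\sum_{b=0}^{\log d-1}2^{b+1}v_{k_b}=\sum_ia_{hi}v_i.
\]
Then $\Lambda_h(x)=0$ and $\sum_i|a_{hi}|\le3d$. We also have $\sum_h|a_{hi}|\le d$ for every $i$. This is clear for carry bits. For the other bits it follows from Lemma~\ref{lem:nested}(b), since $80\ell\log d\le d$ for large $\ell$.

Put $\nu_i=3u_i(1-u_i)$ and
\[
\psi_h=4\Lambda_h(u)^2+2\sum_i|a_{hi}|\,\nu_i.
\]
Define $\varphi_j$ by~\eqref{eq:scores}. It is nonnegative. It is quadratic in the $u_i$, so its norm is polynomial.

\paragraph*{\textbf{Step 2 (Every error has a large score)}}
Assume~\eqref{eq:soft}, and let $e=(z_1,\dots,z_n)+c$. Then $\wt(e)\le3n/\ell^9\le n/d$. By~\eqref{eq:hard}, $|z_i-u_i|\le\nu_i$ for every $i\in[K]$. If $\sigma_h(e)=1$, then $\Lambda_h(z)$ is an odd integer, so
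\[
1\le|\Lambda_h(z)|\le|\Lambda_h(u)|+\sum_i|a_{hi}|\,\nu_i.
\]
One of the two terms on the right is at least $1/2$, which gives $\psi_h\ge1$. Thus $\psi_h\ge\sigma_h(e)$ for all $h$, and hypothesis (i) holds.

\paragraph*{\textbf{Step 3 (The total score is small)}}
Put $\eta_i=|u_i-x_i|\le1$. Then $\nu_i\le3\eta_i$, and
\[
\Lambda_h(u)^2\le\Bigl(\sum_i|a_{hi}|\eta_i\Bigr)^2\le3d\sum_i|a_{hi}|\eta_i.
\]
Hence $\sum_h\psi_h\le(12d+6)\,d\sum_i\eta_i$. By~\eqref{eq:total} and~\eqref{eq:soft},
\[
\sum_j\varphi_j\le d^3n/\ell^9\le8n/\ell^3\le D.
\]
This is hypothesis (ii). Theorem~\ref{thm:algebraic} now gives a one-layer circuit that outputs $c$, and with it the message.
\end{proof}

\begin{remark}
The decoder never corrects the carries. They serve only to keep the total score small, and estimates that are accurate on average are enough for that.
\end{remark}

\section{Decoding Without Majority Gates}\label{sec:ac0}
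Majority is not computable in $\AC[\oplus]$~\cite{razborov}, but approximate counting is. We use the following result of Stockmeyer and of Ajtai and Ben-Or~\cite{stock,ABO}. For each fixed $\xi>0$ and each $k\ge1$, there is an $\AC$ circuit that accepts all inputs of weight at least $(1+\xi)k$ and rejects all inputs of weight at most $k$. The depth and the polynomial size bound do not depend on $k$.

The discrete logarithms in Theorem~\ref{thm:algebraic} require exact counting. We therefore replace the BCH code by an expander code, and compute a valid order for erasure decoding from approximate counts of walks.

\begin{lemma}\label{lem:erasure}
For every $\varepsilon>0$ there is $\tau>0$ such that, for all large $n=2^\ell$, some linear code $\mathcal T$ of length $n$ and rate at least $1-\varepsilon$ has an $\AC[\oplus]$ erasure decoder. Given a set $S$ with $|S|\le\tau n$ and a word $z$ that agrees with some $c\in\mathcal T$ outside $S$, the decoder outputs $c$.
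\end{lemma}
\begin{proof}
By the Gilbert--Varshamov bound, there is an integer $\beta$ such that every large length $\Delta$ has a linear code of rate at least $1-\varepsilon/2$ and distance greater than $4\Delta/\beta$. Fix a large power of two $\Delta$. Take a $\Delta$-regular bipartite multigraph with $V=n/\Delta$ vertices on each side and second singular value at most $\Delta/(4\beta)$; such graphs exist~\cite{HLW}. Let $\mathcal T$ consist of the edge labelings that lie in the length-$\Delta$ code at every vertex. Put $\tau=(12\beta)^{-4}$.

\paragraph*{\textbf{Step 1 (Erased walks are rare)}}
Let $A$ be the adjacency matrix of the edges in $S$, divided by $\Delta$. Call a vertex heavy if it meets more than $\sqrt\tau\Delta$ edges of $S$. Each side has at most $\sqrt\tau V$ heavy vertices. By expansion, the edges between heavy vertices contribute at most $\sqrt\tau+1/(4\beta)$ to the operator norm of $A$.

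The edges whose left endpoint is not heavy form a normalized biadjacency matrix with row sums at most $\sqrt\tau$ and column sums at most one. Its operator norm is at most $\tau^{1/4}$. The same bound holds for the remaining edges, with the sides exchanged. So the operator norm of $A$ is at most $3\tau^{1/4}+1/(4\beta)=1/(2\beta)$.

Put $\pi=\sum_{k=0}^\ell(\beta A)^k\mathbf1$. Every entry of $(\beta A)^{\ell+1}\mathbf1$ is at most $2^{-\ell-1}\sqrt{2V}\le1$. Hence, entrywise,
\begin{equation}\label{eq:super}
\beta A\pi=\pi-\mathbf1+(\beta A)^{\ell+1}\mathbf1\le\pi.
\end{equation}

\paragraph*{\textbf{Step 2 (Levels)}}
The integer $X_v=\Delta^\ell\pi_v\ge2$ counts the walks in $S$ from $v$ of lengths $k\le\ell$, each with multiplicity $\beta^k\Delta^{\ell-k}$. It is thus a sum of polynomially many ANDs of membership bits of $S$. Approximate counting with $\xi=1$ at each power of two gives, in $\AC$, a \emph{level} $\lambda_v\in\{0,\dots,O(\ell)\}$ with
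\[
2^{\lambda_v}<X_v<2^{\lambda_v+2}.
\]
Let $U_v$ be the set of edges of $S$ from $v$ to vertices $w$ with $\lambda_w\ge\lambda_v$. Each such $w$ has $\pi_w>\pi_v/4$. By~\eqref{eq:super}, $|U_v|\le4\Delta/\beta$, which is below the local distance.

\paragraph*{\textbf{Step 3 (Back substitution)}}
Assign each edge $f\in S$ to its endpoint $v$ of smaller level, choosing the left endpoint in a tie. Then $f\in U_v$. The local code expresses $c_f$ as a sum of bits $c_g$ on edges $g$ at $v$ outside $U_v$. The coefficients are read from a table of constant size indexed by $f$ and $U_v$. Any such $g$ that lies in $S$ is assigned to a vertex of strictly smaller level.

We obtain $c=b+Mc$ over $\F_2$, where $b$ equals $z$ outside $S$ and zero on $S$. The rows of $M$ outside $S$ are zero, and its entries are computable in $\AC$. An entry can be nonzero only if its two edges share a vertex. Since levels decrease along dependencies, $M^T=0$ for a fixed $T=O(\ell)$, and
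\[
c=\sum_{k<T}M^kb.
\]
Each coordinate on the right expands into at most $T(2\Delta)^T=n^{O(1)}$ products. One layer of AND gates and one layer of XOR gates compute it.
\end{proof}

\begin{theorem}[Good codes decoded in {$\AC[\oplus]$}]\label{thm:ac0}
In each of the settings (A) and (B), there are binary linear codes of infinitely many lengths and rate at least $R$ with decoders in $\AC[\oplus]$.
\end{theorem}
\begin{proof}
Take $E$ and $R'$ from Proposition~\ref{prop:soft} with $K=n$. Take $\mathcal T$ from Lemma~\ref{lem:erasure} with $(1-\varepsilon)R'>R$. Encode the message systematically as $c\in\mathcal T\cap\mathcal N$ and send $E(c)$. The rate is at least $R$ for large $\ell$.

By Hoeffding's inequality and a union bound, each $u_i$ is everywhere within $1/12$ of the average of $O(N)$ of its decision trees. Each tree is a DNF of polynomial size. Approximate counting therefore gives hard decisions satisfying~\eqref{eq:hard} in $\AC$. When~\eqref{eq:soft} holds, $e=z+c$ has weight at most $3n/\ell^9$.

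Compute all $\sigma_h(z)=\sigma_h(e)$ with XOR gates. By approximate counting, mark every interval in which at least $1/8$ of the checks are violated, and no interval in which at most $1/16$ are. Let $S$ be the union of the marked intervals. It contains every error, by Lemma~\ref{lem:nested}(a).

With $\psi_h=\sigma_h(e)$, every $j\in S$ has $\varphi_j>1/2$. So~\eqref{eq:lineartotal} gives $|S|\le64\ell^3\wt(e)=o(n)$. Lemma~\ref{lem:erasure} now returns $c$.
\end{proof}

\begin{remark}
By~\cite{BBCN}, the AND and OR gates in Theorem~\ref{thm:ac0} cannot all have bounded fan-in.
\end{remark}

\section{Conclusion}\label{sec:concl}
One round of majority votes between two affine maps suffices to decode suitable nonlinear good codes at polynomial size. Suitable linear good codes can be decoded with two such rounds, or at constant depth with no majority gates. We have not shown that a good \emph{linear} code has a one-layer decoder of polynomial size; for linear codes our one-layer radius is $n/\log^6n$. The other open questions are whether the circuits can be made explicit and of nearly linear size, and whether the final affine map can be removed. For linear codes, Proposition~\ref{prop:classical} shows that removing it would yield binary locally decodable codes of constant rate with logarithmically many queries.

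\end{document}
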